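# A Fixed List of Demonstrations Can Make Bayesian Robot Education Intractable, Assuming Noisy Parities Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactive Bayesian Policy Search (IBPS) learns a linear utility from an expert who compares each demonstration with the best one so far. Its authors consider an error threshold that is drawn either once or at every judgment, and adopt the second option. This choice is shown to decide whether the posterior can always be computed. With a single threshold, the posterior of data generated by the model can be approximately sampled in polynomial time, whatever the queries. With renewed thresholds, a random list of demonstrations is constructed, drawn before the expert is met, after which the Bayes policy earns a fraction $1-\varepsilon$ of the optimal utility. Assuming that learning parity with noise is hard for quasi-polynomial time, every polynomial-time algorithm earns at most a fraction $\varepsilon$ from the same data. The prior is uniform and the expert follows the model exactly. The bound is asymptotic, uses a noise scale polynomially smaller than the utility range, and concerns a designed list rather than the queries IBPS would select.

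## 1 Position of the problem

IBPS [1] maintains a posterior over the expert's utility. It chooses demonstrations by their expected utility of selection (EUS) and returns the policy of highest posterior expected utility (EU). Building on [17], its main theorem places the best EUS within about $M/19.64$ of the value of the best one-step query, where $M$ bounds the utility gaps on which the expert can err. Similar additive bounds were later obtained for probit and logistic answers [11, 3]. These bounds all take posterior expectations as given. IBPS estimates them by importance sampling and MCMC, and the question addressed here is how far any replacement for this step could go.

The answer depends on a modelling choice made in [1] for robustness. When the threshold is renewed at each judgment, no polynomial-time procedure can guarantee any constant fraction of the best EU or EUS, under the assumption stated below (Theorem 1). When it is drawn once, posterior expectations can be estimated to any inverse-polynomial accuracy (Theorem 2).

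The lower bound needs no adversarial answers and no adaptive questioner. The robot plays a list in order and ignores the feedback. The expert's memory of the best trajectory supplies all the conditional behavior the construction needs.

**Notations.** Trajectories are feature vectors $\mathbf u\in\mathbb R^D$ with utility $\langle\mathbf w,\mathbf u\rangle$, where $\mathbf w$ is uniform on the unit sphere. The first trajectory shown is the initial *incumbent*. Each later one is compared with the incumbent and replaces it if preferred. The archive $\mathcal U$ holds the trajectories and the answers.

$\mathrm{EU}^*$ is the largest posterior expected utility of a policy. The EUS of a pair is the posterior expected utility of the member the expert would select. Its maximum $\mathrm{EUS}^*$ is at least $\mathrm{EU}^*$, since a pair may repeat a trajectory.

Distances between laws are in total variation, $\varphi_\tau$ is the $N(0,\tau^2)$ density, and $\{x\}=x-\lfloor x\rfloor$. Asymptotics refer to a parameter $n\to\infty$, and $\ell$ is the power of two in $[\log n,2\log n)$. *Quasi-polynomial* means $\exp(\ell^{O(1)})$. *Negligible* means $\exp(-\Omega(\ell^2))$, so a sum of $\mathrm{poly}(n)$ negligible terms is negligible.

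**Assumption (LPN).** Let $a$ be a uniform $2n^2\times n$ matrix over $\mathbb F_2$, let $s$ be uniform in $\mathbb F_2^n$, and let $e$ have independent Bernoulli$(1/4)$ entries. Every randomized quasi-polynomial-time algorithm has advantage $o(1)$ in distinguishing $(a,as+e)$ from $(a,y)$ with $y$ uniform.

Learning parity with noise is a standard cryptographic problem [5]. The best running time I know of for this number of samples is $2^{O(n/\log\log n)}$ [13].

The closest earlier result is that of Gupta et al. [10], who derive the hardness of posterior sampling from one-way functions. Their hard function is built into the prior, whereas the prior here is uniform. Lattice-based hardness is known for periodic observations of a hidden direction [6, 16], whereas preferences are monotone in the utility gap. The lower bounds of [4] concern local Markov chains from a cold start. Those of [8] concern statistical queries and low-degree tests, for halfspaces whose labels are flipped at every margin. I know of no earlier reduction combining a uniform prior, monotone well-specified answers and demonstrations fixed in advance.

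Several tools are borrowed. Bits are hidden in discretized Gaussians, in the spirit of [6, 10]. Gaussian smoothing and randomized rounding come from [14, 15], and the conversion of a weak leak into a rare complete leak comes from [9].

Section 2 builds the list and states the lower bound. Section 3 treats the single threshold, and section 4 discusses the scope of both results. Proofs are gathered in section 5.

## 2 A hard list of demonstrations

### 2.1 Preference and noise model

Features are scaled so that $M=1$. Given a threshold $\delta$ and a utility gap $z$, the expert prefers the new trajectory with probability $P_\delta(z)=\frac12+\frac z{2\delta}$, clipped to $[0,1]$. If $\delta$ is drawn uniformly in $[0,1]$ at every judgment, this probability becomes [1, Eq. 1]

$$P(z)=\frac12+\frac z2\Big(1+\ln\frac1{|z|}\Big)\qquad(|z|\le1),$$

with $P=0$ below $-1$ and $P=1$ above $1$.

Two properties drive the construction. First, a gap of at least $1$ is never misjudged. Second, $P$ is not log-concave. Indeed $P'(z)=\frac12\ln(1/|z|)$, and at $z=-e^{-\lambda}$ with $\lambda\ge2$,

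$$PP''-P'^2=\tfrac14\big(e^\lambda-1-\lambda-\lambda^2\big)>0. \tag{1}$$

Thus $\ln P$ is strictly convex on $[-e^{-2},0)$.

### 2.2 Conditional questions from a fixed list

The construction is described in terms of an auxiliary experiment. Fix a scale $\rho$ with $|\rho-1|\le\ell^{-17}$, and let $g\sim N(0,\rho^{-2}I)$. Each coordinate of $g$ is either *shared* or *private* to one episode. An *episode* consists of:

- *guards*, each of the form $\pm X-1$ with $X$ a private coordinate;
- *probes*, which are affine forms in the private coordinates and lie in $[1/20,1/10]$ whenever all guards are negative;
- a *target* $Z$, which is an affine form in the shared and private coordinates.

An episode has either at least one probe, or neither guards nor probes. Each probe $z$ is *rejected* with probability $P(-\rho z)$, independently. The episode *passes* if all its guards are negative and all its probes are rejected.

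A *script* is a sequence of episodes of quasi-polynomial total size. Its coefficients are rational, with quasi-polynomial magnitudes and common denominator. It is required that, with probability $1-o(1)$ uniformly in $\rho$, every episode whose guards are all negative has $|Z|\le\ell^5$.

**Lemma 1** *From a script one can compute, in quasi-polynomial time, a quasi-polynomial dimension $D\ge n$ and a list of at most $D$ trajectories in $\{-D,\dots,D\}^D$ with the following properties, up to a total error $o(1)$.*

*(a) The vector $\sqrt D\,\mathbf w$ starts with $(\rho g,\omega)$. Here $\omega$ is standard Gaussian and determines $\rho$, and given $\omega$ the script follows the auxiliary experiment.*

*(b) The archive shows which episodes pass, and gives their targets within $\ell^{-4}$.*

*(c) The archive can be generated in quasi-polynomial time, with the correct joint law with the shared coordinates, from $\omega$, the set of passed episodes and their targets.*

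When the expert wrongly rejects a slightly better trajectory, the incumbent stays low. Some later demonstrations are then close enough to it for the comparisons to be informative. After a correct judgment the same demonstrations lose with certainty and disclose nothing.

### 2.3 Disclosing a fractional part

A *cell* is a variable $V=\ell g_i$, where $g_i$ is a shared coordinate. Put $E=\ell^5=2^b$ and $L=\ell^{15}$. A cell receives $N$ episodes, each with its own private coordinates $X_0,\dots,X_{b-1},\xi$. The guards are all the forms $\pm X_j-1$. The probes are $L$ copies of each form $(3\pm X_j)/40$. The target is

$$Z=V+\sum_{j<b}2^{j-1}X_j-\frac12+\ell^{-5}\xi .$$

If $p(\rho)$ denotes the probability of passing, $N$ is chosen so that $\ell^2\le Np(1)\le2\ell^2$.

By (1), passing pushes every $X_j$ towards $\pm1$ without favoring either sign. The target is then close to $V$ plus an unknown integer.

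**Lemma 2** *One has $N\le\exp(O(\ell^{16}))$. For every fixed value $V$ with $|V|\le\ell^2$, the following hold up to negligible error.*

*(a) At least one episode passes, and every passed target is within $2\ell^{-4}$ of $V+\mathbb Z$.*

*(b) A quasi-polynomial procedure generates the set of passed episodes and their targets. It first decides, without looking at $V$, whether the cell is "safe", which happens with probability at least $1/2$. For a safe cell it uses only $\{V\}$.*

### 2.4 Disclosing noisy parities

The first $k$ shared coordinates $g_1,\dots,g_k$ are the *task coordinates*. They belong to no cell. Fix a rational $\kappa>0$ and an integer $\nu\ge2$, and put

$$R=\lceil e^{3\pi^2\nu^2/2}\rceil,\qquad m=n^2+kR .$$

Define $m$ *noise forms* using fresh shared coordinates $\xi_i$. There are $n^2$ *plain* rows with $Y_i=\nu\xi_i$. For each $j\le k$, there are $R$ *task* rows with $Y_i=\nu\xi_i+\kappa g_j$.

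A *wire* is a sum of $\ell^2$ cells, and different wires use different cells. A *check* on at most three terms is an episode without guards or probes. Its target is the sum of these terms plus $2W$, where $W$ is a new *mask* wire used in no other check.

Draw a uniform binary $m\times n$ matrix $a$. Create wires $S_{ij}$ for $0\le i\le m$ and $Q_{ij}$ for $1\le i\le m$, with $1\le j\le n$. For all $i\ge1$ and all $j$, use the checks

$$(S_{ij},\,S_{i-1,j}),\qquad (Q_{ij},\,Q_{i,j-1},\,a_{ij}S_{ij}),\qquad (Q_{in},\,Y_i), \tag{2}$$

omitting $Q_{i0}$ and the terms with $a_{ij}=0$. Each wire occurs in at most three checks.

These checks and the episodes of all cells form a script. Indeed, with probability $1-o(1)$, all cells and noise forms are at most $\ell^2$ in absolute value, and all private $\xi$ are at most $\ell^9$. This gives the required bound on the targets.

Let $\mathcal U$ be the archive obtained from the list of Lemma 1, and let $\hat g=\sqrt D\,(w_1,\dots,w_k)$.

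**Lemma 3** *For every $k$ and $\eta>0$, the constants $\kappa,\nu$ can be chosen so that:*

*(a) Some function of $\mathcal U$ gives all $k$ signs of $\hat g$ with probability at least $1-\eta-o(1)$.*

*(b) There is a random archive $\mathcal U'$, independent of $g'\sim N(0,I_k)$, such that under LPN every quasi-polynomial test distinguishes $(\hat g,\mathcal U)$ from $(g',\mathcal U')$ with advantage at most $\eta+o(1)$.*

### 2.5 The lower bound

Let $\mathcal M_{D,k}$ be the following deterministic, undiscounted MDP with horizon $D$. At step $i$, the robot chooses an integer $u_i$ and collects $u_i$ times the $i$-th basis vector as its feature. The allowed range is $|u_i|\le D^3$ for $i\le k$, and $|u_i|\le D$ otherwise.

Control is trivial once $\mathbf w$ is known. Write $\mathrm{OPT}=\mathbb E\max_{\mathbf u}\langle\mathbf w,\mathbf u\rangle$, which is of order $D^{5/2}$.

**Theorem 1** *Assume LPN and let $0<\varepsilon<1$. There are an integer $k$, dimensions $D\to\infty$, and for each of them a random list of at most $D$ trajectories of $\mathcal M_{D,k}$, independent of the expert, with the following property. Let the list be shown to an expert with uniform $\mathbf w$ and renewed thresholds. Then, for all large $D$,*

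$$\mathbb E\,\mathrm{EUS}^*\ \ge\ \mathbb E\,\mathrm{EU}^*\ \ge\ (1-\varepsilon)\,\mathrm{OPT}.$$

*For every randomized polynomial-time algorithm given the archive, and all large $D$:*

*(i) if it returns a policy, its expected utility is at most $\varepsilon\,\mathrm{OPT}$;*

*(ii) if it returns a pair of trajectories, their expected EUS is at most $\varepsilon\,\mathrm{OPT}$;*

*(iii) if it returns a utility vector, the law of that vector given the archive is at expected distance at least $1-\varepsilon$ from the posterior.*

## 3 The case of a single hidden threshold

The other option in [1] draws $\delta$ once, uniformly in $[0,1]$, and keeps it hidden. Its posterior is not log-concave either, since it is a mixture over $\delta$ supported on a sphere. For data generated by the model, both obstacles can be removed.

**Theorem 2** *Let the expert have uniform $\mathbf w$ and a single hidden threshold. Let $T$ comparisons be chosen by any rule depending only on past answers and independent randomness, among trajectories of norm at most $H$. An algorithm using $\mathrm{poly}(D,T,H,1/\varepsilon)$ real arithmetic operations returns a vector whose law given the archive is at expected distance at most $\varepsilon$ from the posterior. The same holds for probit and logistic answers with a fixed known scale.*

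Averaging polynomially many samples gives the posterior mean with expected error $O(\varepsilon)$. If all trajectories have norm at most $H$, one call to an exact control solver then returns a policy that loses $O(\varepsilon H)$ in expectation against $\mathrm{EU}^*$. The EUS of any given pair can be estimated to the same accuracy.

## 4 Discussion and Perspectives

The guarantee of [1] remains true, but the values it compares can be out of reach. Noise costs about $M/19.64$ in that guarantee, while computation can cost almost the whole utility. The resemblance between the IBPS noise model and the probit model, noted in [1], does not extend to their complexity. Theorem 1 covers every polynomial-time method, so under LPN no better proposal distribution or polynomial number of particles repairs it.

The theorem has three limits. Its dimensions are far beyond practical sizes. The noise scale is polynomially small relative to the utility range. Finally, it bounds what can be extracted from a given archive: a robot free to choose its queries nearly solves $\mathcal M_{D,k}$ with $k$ comparisons.

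Two questions remain open. One is whether EUS maximization can itself lead to a hard archive. The other is whether hardness persists for this noise model when both members of every pair are fixed in advance, since the present proof depends on the incumbent.

## 5 Supplementary Material

Throughout, $n$ is large. The simulations below use explicit one-dimensional densities and rejection sampling. Running them at inverse quasi-polynomial precision adds an error $o(1)$.

### 5.1 Proof of Lemma 1

*A list of affine forms.* Suppose first that an affine form $f$ can be demonstrated and has utility $\rho f(g)$. The initial incumbent is $0$. For episode number $e=1,2,\dots$, show in order:

1. the *base* $eB$;
2. $eB+\Lambda\gamma$ for each guard $\gamma$;
3. $eB+z$ for each probe $z$;
4. $2J$ repetitions of the two *readers* $eB-0.97$ and $eB-0.97+Z/(100\ell^5)$.

For a suitable quasi-polynomial $K$, with probability $1-o(1)$ all probes and targets are at most $K$ in absolute value, and all guards are at least $1/K$ in absolute value. Take $\Lambda=K(K+3)$. Then take $B$ quasi-polynomial and large enough that, with probability $1-o(1)$, each base exceeds all earlier forms by at least $2$.

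Work on these events and on the event bounding the targets in the definition of a script. Every base then becomes the incumbent, and every negative guard loses. There are three cases.

- *Some guard is positive.* The first positive guard becomes the incumbent. Only another positive guard can replace it during the episode, so all readers lose.
- *All guards are negative and some probe is accepted.* After the probes, the incumbent is at least $eB+0.05$. The readers are at most $eB-0.96$. Since $1.01\rho\ge1$, all readers lose.
- *All guards are negative and all probes lose.* Each probe $z$ loses to the base with probability $P(-\rho z)$, so this is exactly the event of passing. The incumbent is still the base, and each reader replaces it with probability at least $P(-0.99)>0$.

In the last case, the incumbent is a reader after $J$ repetitions, except with probability $e^{-\Omega(J)}$. Every further repetition contains a comparison between the two readers. In these comparisons the second reader is preferred with probability $P(\rho Z/(100\ell^5))$, independently and whichever reader is the incumbent.

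Since $P'\ge1$ on $[-0.02,0.02]$, Hoeffding's inequality with a quasi-polynomial $J$ gives $\rho Z$ within $\ell^{-4}/2$, simultaneously in all passed episodes. Also $|\rho Z-Z|\le\ell^{-12}$. This proves (b) for the affine list.

For (c), the answers in a passed episode can be generated from $\rho$ and $Z$. The answers in a failed episode depend only on its private coordinates and its own answer noise. They can be generated by sampling that episode conditionally on failure, an event of probability at least $1/2$, and declaring that all readers lose. Episodes have disjoint private coordinates, so the joint law is correct up to the excluded events.

*Removing the constants.* Let $G$ be a standard Gaussian vector indexed by the script coordinates. Let $\omega$ be an independent standard Gaussian vector of dimension $r=\ell^{35}$. Let $\beta$ be a multiple of $1/r$ within $1/r$ of $\sqrt{\pi/2}$. For $y\in\{\pm1\}^r$, put

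$$\rho_y=\frac\beta r\sum_i y_i\omega_i,\qquad y^*=\operatorname{sign}\omega,\qquad\rho=\rho_{y^*},\qquad g=G/\rho .$$

Chebyshev's inequality gives $|\rho-1|\le\ell^{-17}$ with probability $1-O(1/\ell)$. With probability $1-o(1)$, all $|\omega_i|\ge r^{-2}$, and then $\rho-\rho_y\ge r^{-3}$ for every $y\ne y^*$.

For an affine form $f(g)=\langle x,g\rangle+c$, set $f_y=\langle x,G\rangle+c\rho_y$. This is linear in $(G,\omega)$, and $f_{y^*}=\rho f(g)$.

The new list first shows $\Gamma\rho_y$ for all $y$. Then, for each $y$ in turn, it shows the block of forms $\Gamma\rho_y+f_y$, with $f$ running through the affine list. Choose a quasi-polynomial $\Gamma$ such that, with probability $1-o(1)$,

$$\Gamma r^{-3}\ge1+2\max_{f,y}|f_y|.$$

The first part ends with incumbent $\Gamma\rho$, and the law of its answers depends only on $\omega$. Every member of a block $y\ne y^*$ loses. The block $y^*$ behaves exactly as the affine list. The total length is quasi-polynomial because $2^r$ is.

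*Returning to the sphere.* For $d\le D-4$, the first $d$ coordinates of $\sqrt D\,\mathbf w$ are within $2(d+3)/(D-d-3)$ of $N(0,I_d)$ [7]. Let $d$ be the dimension of $(G,\omega)$. Choose for $\sqrt D$ a quasi-polynomial multiple of the common denominator that exceeds $n$, $d$, the length of the list and the magnitudes of all coefficients.

Represent the linear form with coefficient vector $x$ by the integer trajectory $\sqrt D\,x$, padded with zeros. Its utility is $\langle\sqrt D\,\mathbf w,x\rangle$, which proves (a). All parameters depend only on size bounds for the script. In particular, in section 2.4 they can be chosen independently of the matrix $a$. □

### 5.2 Proof of Lemma 2

Put

$$F_\rho(x)=P\Big(-\rho\,\frac{3+x}{40}\Big)\,P\Big(-\rho\,\frac{3-x}{40}\Big),\qquad\text{so that}\qquad p(\rho)=\Big(\int_{-1}^1\varphi_{1/\rho}(x)F_\rho(x)^L\,dx\Big)^b .$$

On $[-1,1]$, the functions $\ln F_\rho$ and $\ln\varphi_{1/\rho}$ are bounded, and so are their derivatives in $\rho$. Therefore $p(1)\ge e^{-O(Lb)}$, which bounds $N$, and

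$$|\ln p(\rho)-\ln p(1)|=O(Lb\,\ell^{-17})=o(1).$$

The number of passed episodes is binomial with mean in $[\ell^2/2,3\ell^2]$. It is zero with negligible probability. A suitable $N$ can be computed by quadrature.

Given that an episode passes, the $X_j$ are independent, with even density proportional to $\varphi_{1/\rho}F_\rho^L$ on $[-1,1]$. By (1), $(\ln F_\rho)''$ is bounded below by a positive constant. Since $\ln F_\rho$ is even, its slope on $[1/2,1]$ is also bounded below by a positive constant. With $\theta=\ell^{-13}$, comparison with the mass of $[1-\theta/2,1]$ gives

$$\Pr\big(|X_j|<1-\theta\mid\text{pass}\big)\le O(1/\theta)\Big(\frac{F_\rho(1-\theta)}{F_\rho(1-\theta/2)}\Big)^L\le O(1/\theta)\,e^{-\Omega(L\theta)} .$$

This is negligible. We may therefore condition on $|X_j|\ge1-\theta$ in passed episodes, which preserves symmetry and independence. Then

$$Z=V+I+\Delta+\ell^{-5}\xi,\qquad I=\sum_j2^{j-1}\operatorname{sign}X_j-\tfrac12 .$$

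Here $I$ is uniform on the integers of $[-E/2,E/2)$, and $|\Delta|\le E\theta=\ell^{-8}$. Since $|\xi|>\ell$ has negligible probability, (a) follows.

For (b), let $\tau=\ell^{-5}/\rho$ and $\psi(x)=\varphi_\tau(|x|+\ell^{-8})$. Whatever the $X_j$, the density of $x=\Delta+\ell^{-5}\xi$ is $\varphi_\tau(x-\Delta)\ge\psi(x)$. Call a passed episode *clean* if both of the following hold:

- $\lfloor V\rfloor+I$ lies in $\mathcal I=\mathbb Z\cap[-E/2+\ell^2,\,E/2-\ell^2)$;
- an extra coin, with success probability $\psi(x)/\varphi_\tau(x-\Delta)$, succeeds.

On the clean event, the pair $(\lfloor V\rfloor+I,\,x)$ has sub-probability density $E^{-1}\psi(x)$ on $\mathcal I\times\mathbb R$. This density does not depend on $V$. Its mass is

$$(1-2\ell^{-3})\int\psi\ \ge\ 1-3\ell^{-3}.$$

The procedure first draws which episodes pass and which of them are clean. Neither step uses $V$. It declares the cell safe if all passed episodes are clean, which has probability at least $1-9/\ell\ge1/2$.

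A clean target is generated as $\{V\}+i+x$, with $i$ uniform on $\mathcal I$ and $x$ of density proportional to $\psi$. Any other target is generated from $V$ by rejection sampling. This is efficient because a passed episode is unclean with probability at least $2\ell^{-3}$. □

### 5.3 Proof of Lemma 3

We condition on $\omega$ and use Lemma 1, so that $\hat g=\rho\,(g_1,\dots,g_k)$.

**Part (a).** The matrix $a$ can be read from the list. By Lemmas 1(b) and 2(a), the archive gives for every wire $W$ a number $\widehat W$ with

$$W=\widehat W+n_W+O(\ell^{-2}),\qquad n_W\in\mathbb Z .$$

Subtract these estimates from the estimated check targets. In the first two families of (2), rounding gives exactly the parity of the sum of the integers $n_W$ involved, since the mask contributes an even integer.

Let $s_j=n_{S_{0j}}\bmod2$. Adding parities along the chains in (2) expresses $n_{Q_{in}}\bmod 2$ as $\langle a_i,s\rangle$ plus a known bit. The third family therefore yields numbers

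$$z_i\equiv\langle a_i,s\rangle+Y_i+O(\ell^{-2})\pmod2 .$$

For a candidate $s'\in\mathbb F_2^n$, average $\cos\pi(z_i-\langle a_i,s'\rangle)$ over the plain rows. Up to $o(1)$, this is the average of $(-1)^{\langle a_i,s-s'\rangle}\cos\pi Y_i$. For a fixed difference $s-s'$, these $n^2$ terms are independent. Their mean is $\mu=e^{-\pi^2\nu^2/(2\rho^2)}$ if the difference is zero, and $0$ otherwise. Hoeffding's inequality and a union bound over the $2^n$ differences show that $s$ is the unique maximizer with probability $1-o(1)$.

Once $s$ is known, every $Y_i$ is known modulo $2$, up to $o(1)$. Given $g_j$, the average of $\sin\pi Y_i$ over its $R$ task rows has mean $\mu\sin(\pi\kappa g_j)$ and variance at most $1/R$.

Choose $\kappa$ so that $\kappa\le|g_j|\le1/(2\kappa)$ for all $j\le k$ with probability at least $1-\eta/2$. On this event the mean has the sign of $g_j$ and magnitude at least $2\kappa^2\mu$. By Chebyshev's inequality, some sign is misread with probability at most

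$$\frac k{R\kappa^4\mu^2}+o(1)\ \le\ k\kappa^{-4}e^{-\pi^2\nu^2/2}+o(1).$$

For large $\nu$ this is at most $\eta/2+o(1)$.

**Part (b).** Poisson summation gives, for any period $q>0$,

$$\sum_{v\in c+q\mathbb Z}q\,\varphi_\tau(v-x)=1+2\sum_{j\ge1}e^{-2\pi^2\tau^2j^2/q^2}\cos\frac{2\pi j(c-x)}q. \tag{3}$$

Apply this with $q=1$ and $q=2$ to a Gaussian variable $C$ of standard deviation $\tau$ and arbitrary mean. Given $\{C\}$, the integer $\lfloor C\rfloor$ is odd with probability in $[1/4,3/4]$ if $\tau\ge1$. This probability is negligibly far from $1/2$ if $\tau\ge\ell/3$.

*Step 1: carriers.* Generate the cell episodes by Lemma 2(b). Except with negligible probability, every wire has a safe cell. Call the first one its *carrier*. Safety is decided independently of the cell values, so the carriers are independent $N(0,\sigma^2)$ variables, with $\sigma=\ell/\rho$. The cell episodes depend on them only through their fractional parts. A noise form is regarded as its own carrier.

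*Step 2: check targets.* Consider a check with $d\le3$ terms. Let $\Sigma$ be the sum of their carriers, and let $C_0$ be the carrier of the mask. After the other cells are subtracted, the target is $\Sigma+2C_0$.

Condition on all shared coordinates, except for the integer parts of the mask carriers. By (3), this reduced target takes each value $v$ in the coset

$$\mathcal C=\Sigma+2\{C_0\}+2\mathbb Z$$

with probability $2\varphi_{2\sigma}(v-\Sigma)$, up to negligible relative error, and independently across checks. The coset is determined by the fractional parts of the carriers and by the *check parity*, defined as the sum modulo $2$ of the integer parts of the $d$ carriers.

This law can be generated in another way. For each of the $d$ carriers $C$, draw a fresh *hint* $C+\sigma\zeta$ with $\zeta\sim N(0,1)$. Let $\Sigma'$ be the sum of the hints. Draw $v\in\mathcal C$ with probability proportional to $\varphi_{\sigma\sqrt{4-d}}(v-\Sigma')$.

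By (3), the normalizing sum is $1/2$ up to negligible error, whatever $\Sigma'$. Since $\Sigma'\sim N(\Sigma,d\sigma^2)$, averaging over the hints gives the probability $2\varphi_{2\sigma}(v-\Sigma)$ again, up to negligible relative error.

Let $\mathcal H$ consist of:

- $\omega$ and the task coordinates;
- the pass and cleanliness decisions of Lemma 2;
- the cells that are not carriers;
- the fractional parts of all carriers, and all hints.

By Lemma 1(c), the archive can be generated in quasi-polynomial time from $a$, $\mathcal H$ and the check parities, with error $o(1)$. This generation does not use the task coordinates directly. The variable $\mathcal H$ itself can be sampled in quasi-polynomial time.

*Step 3: check parities.* Given $a$ and $\mathcal H$, the integer parts of the carriers of the wires $S_{ij},Q_{ij}$ and of the noise forms are independent.

A wire carrier has at most three hints. Given its hints, it is Gaussian with standard deviation at least $\sigma/2$. Its parity given $\mathcal H$ is therefore uniform, up to negligible error.

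A noise form has one hint. Given this hint and the task coordinates, it is Gaussian with variance $(\rho^2/\nu^2+1/\sigma^2)^{-1}\ge1$. Hence $e_i=\lfloor Y_i\rfloor\bmod2$ equals $1$ with a probability $q_i\in[1/4,3/4]$ computable from $\mathcal H$.

Let $s$ now denote the vector of carrier parities of the wires $S_{0j}$. Each check in the first two families of (2) introduces one new wire. So $s$ and the parities of these checks are a bijective linear image of the wire parities, and are independent uniform bits. The parities in the third family are

$$\langle a_i,s\rangle+e_i+c_i,$$

where $c_i$ is a known linear function of the parities in the first two families.

*Step 4: reduction.* Take the first $m\le2n^2$ rows of an LPN challenge $(a,y)$. Sample $\mathcal H$, and draw the parities of the first two families uniformly. Flip each $y_i$ with probability $2q_i-\frac12$, add $c_i$, and use the results as the parities of the third family. Generate the archive by Step 2, and output it together with $\hat g$.

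If $y=as+e$, the flip changes the noise rate from $\frac14$ to $\frac14+\frac12(2q_i-\frac12)=q_i$. The output is then within $o(1)$ of the real pair $(\hat g,\mathcal U)$.

If $y$ is uniform, all check parities are uniform and independent of $\mathcal H$. The archive then depends on the task coordinates only through the fractional parts and hints of the $kR$ task rows. Replacing each such hint $Y_i+\sigma\zeta$ by $\sigma\zeta$ costs $O(\mathbb E|Y_i|/\sigma)=o(1)$. By (3), replacing these fractional parts by independent uniform variables then costs at most

$$2kR\,e^{-2\pi^2\nu^2}+o(1)\ \le\ 4k\,e^{-\pi^2\nu^2/2}+o(1).$$

For large $\nu$ this is at most $\eta+o(1)$. The resulting archive $\mathcal U'$ is independent of $\hat g$, which is standard Gaussian. Under LPN, the outputs in the two cases can be distinguished only with advantage $o(1)$. □

### 5.4 Proof of Theorem 1

Take $k\ge4/\varepsilon^2$, a small $\eta>0$, and the list of section 2.4. Since $D$ is quasi-polynomial in $n$, time polynomial in $D$ is quasi-polynomial in $n$.

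Measure utilities in units of $D^{5/2}$. The coordinates beyond $k$ contribute at most $D\|\mathbf w\|_1/D^{5/2}\le1/D$. A trajectory therefore has utility $\langle\hat g,v\rangle+O(1/D)$ for some $v\in[-1,1]^k$, and

$$\mathrm{OPT}=k\sqrt{2/\pi}+o(1),\qquad\mathbb E\|\hat g\|_1^2\le k^2 .$$

Choose for $v$ the signs given by Lemma 3(a). By Cauchy–Schwarz, this loses at most $2k\sqrt\eta+o(1)$ against OPT. The Bayes policy does at least as well, which proves the first claim for small $\eta$.

For (i), roll out the returned policy and put $h=\langle\hat g,v\rangle$. For (ii), put $h=\max(\langle\hat g,v\rangle,\langle\hat g,v'\rangle)$. Its mean bounds the expected EUS from above, up to $o(1)$. In both cases $|h|\le\|\hat g\|_1$.

Clipping $h$ at $\pm k/\sqrt\eta$ changes its mean by at most $k\sqrt\eta$, both for $(\hat g,\mathcal U)$ and for $(g',\mathcal U')$. Apply Lemma 3(b) to the test that accepts with probability $\frac12+\frac{\sqrt\eta}{2k}h_{\rm clipped}$. The means of $h$ in the two experiments then differ by at most $4k\sqrt\eta+o(1)$.

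In the second experiment, $v$ and $v'$ are independent of $g'$. The mean of $h$ is $0$ in case (i). In case (ii) it is

$$\tfrac12\,\mathbb E|\langle g',v-v'\rangle|\ \le\ \sqrt{2k/\pi}\ \le\ \frac\varepsilon2\,k\sqrt{2/\pi}.$$

Both claims follow for small $\eta$.

For (iii), consider the set of vectors whose first $k$ signs agree with those given by Lemma 3(a). Its expected posterior mass is at least $1-\eta-o(1)$. By Lemma 3(b), the algorithm matches the true signs with probability at most $2^{-k}+\eta+o(1)$. Its output therefore lies in this set with probability at most $2^{-k}+2\eta+o(1)$. The expected distance is at least $1-2^{-k}-3\eta-o(1)$, which exceeds $1-\varepsilon$ for small $\eta$. □

### 5.5 Proof of Theorem 2

We use the following result [2, 12]. Let $f$ be convex and $\Lambda$-Lipschitz on the unit ball of $\mathbb R^D$, and given by an evaluation oracle. With $\mathrm{poly}(D,\Lambda,1/\alpha)$ operations, one can sample within distance $\alpha$ of the density proportional to $e^{-f}$. One can also estimate $\int e^{-f}$ within a factor $1\pm\alpha$, with probability $1-\alpha$.

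Let $\varepsilon_0$ be the reciprocal of an integer and a sufficiently small constant multiple of $\varepsilon$. We make three changes to the model.

1. Condition on $\delta>\varepsilon_0$, and round $\delta$ up to a multiple of $1/K$, where $K=T/\varepsilon_0^2$. The conditioning costs $\varepsilon_0$, and the rounding changes each answer probability by at most $\varepsilon_0/T$. All remaining functions $P_\delta$ are $(1/\varepsilon_0)$-Lipschitz.

2. Replace $\mathbf w$ by a vector $\mathbf v$ uniform on the shell $1-\theta\le\|\mathbf v\|\le1$, where $\theta=\varepsilon_0^2/(2T(H+1))$. Compared with $\mathbf v/\|\mathbf v\|$, this changes each answer probability by at most $\varepsilon_0/T$.

3. Put $\alpha=\varepsilon_0/T$ and $\Lambda=1/(\varepsilon_0\alpha)$. To the left of the point $z_\delta$ where $P_\delta(z_\delta)=\alpha$, replace the likelihood factor $P_\delta(z)$ by $\alpha e^{\Lambda(z-z_\delta)}$. The logarithm of the new factor is concave and $\Lambda$-Lipschitz. Each factor moves by at most $\alpha$. Summing over all answer sequences, the joint measure moves by at most $(1+2\alpha)^T-1=O(\varepsilon_0)$ in $L^1$.

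Call the resulting finite measure $\mu$. Its image on $(\mathbf v/\|\mathbf v\|,\mathcal U)$ is within $O(\varepsilon_0)$ of the true joint law $\mu_0$. For each archive,

$$\mu_0(\mathcal U)\,\big\|\mu_0(\cdot\mid\mathcal U)-\mu(\cdot\mid\mathcal U)\big\|_1\le2\,\big\|\mu_0(\cdot,\mathcal U)-\mu(\cdot,\mathcal U)\big\|_1 .$$

It therefore suffices to sample $\mathbf v$ from $\mu(\cdot\mid\mathcal U)$ and normalize it.

Let $\mu'$ be defined like $\mu$, but with $\mathbf v$ uniform on the whole ball. Its total mass is at most $2$. The probabilities of selecting the queries do not depend on $(\mathbf v,\delta)$, so they cancel on conditioning. Hence $\mu'(\cdot\mid\mathcal U)$ is a mixture of at most $K$ densities of the kind covered by the cited result. It can be sampled to any inverse-polynomial accuracy by estimating their integrals, choosing a component and sampling from it.

Draw from this mixture until $\mathbf v$ falls in the shell. The shell occupies at least a fraction $\theta$ of the ball, so the acceptance probability is at least $\theta\,\mu(\mathcal U)/\mu'(\mathcal U)$. Archives with $\mu(\mathcal U)\le\varepsilon_0\mu'(\mathcal U)$ have total $\mu$-mass at most $2\varepsilon_0$, and hence true probability $O(\varepsilon_0)$.

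For every other archive, the acceptance probability is at least $\theta\varepsilon_0$. Thus $\lceil1/(\theta\varepsilon_0^2)\rceil$ draws, each of accuracy $\theta\varepsilon_0^3$, give a sample from $\mu(\cdot\mid\mathcal U)$ with error $O(\varepsilon_0)$.

The probit and logistic functions are log-concave and Lipschitz, so the same proof applies to them with the first change omitted. □
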